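# Partial Siggers operations and a dichotomy for the block reconfiguration CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconfiguration constraint satisfaction problem (RCSP) asks whether two solutions of a CSP instance are linked by a sequence of solutions that changes one variable at a time. Kimura proposed to study it through partial polymorphisms, and asked whether the correspondence between interpretations and identities extends to partial operations. We establish such a correspondence for identities of height one and determine its consequences. Since interpretations group variables together, we partition the variables into blocks of size at most $d$ and let one step change one block. The case $d=1$ is the RCSP.

We prove a dichotomy for all finite constraint languages on all finite domains. After dominated values are removed, either the language has an idempotent *partial* polymorphism satisfying the six-ary Siggers identity, and the problem is solvable in linear time for every fixed $d$, or the problem is PSPACE-complete for all sufficiently large $d$. For $d=1$ we do not obtain a dichotomy, but we show that, unless P = PSPACE, the partial Siggers identity is the weakest finite system of height-one identities on idempotent partial polymorphisms that guarantees polynomial time.

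## 1 Introduction

The complexity of the constraint satisfaction problem (CSP) over a fixed finite language is governed by identities. If a language contains the constants, its CSP is solvable in polynomial time when some polymorphism satisfies

$$q(x,y,x,z,y,z)\approx q(y,x,z,x,z,y),\tag{S}$$

and it is NP-complete otherwise (Siggers, 2010; Bulatov, 2017; Zhuk, 2020). This statement rests on a correspondence between identities and logical reductions among languages on different domains (Barto et al., 2018).

The reconfiguration CSP (RCSP) concerns the connectivity of the solution space. On the Boolean domain with constants it is either in P or PSPACE-complete (Gopalan et al., 2009; Schwerdtfeger, 2014). Existential quantifiers can change connectivity, so the usual polymorphisms are not the right invariant. Kimura (2025) showed that partial polymorphisms determine the complexity of languages with equality on a common domain, and that the ordered partial Maltsev operation guarantees tractability. He left open whether interpretations can be characterized by identities of partial operations, and suggested combining algebraic and topological methods.

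**Our contribution.** We say that partial operations satisfy an identity if both sides are always defined and equal. In particular, a *partial Siggers operation* need only be defined on the two patterns of arguments in (S).

First, for languages with constants, we show that one language constructs another by quantifier-free formulas exactly when every finite set of height-one identities satisfied by its partial polymorphisms is also satisfied by those of the other (Theorem 3.2). Such a construction replaces a variable by a tuple of variables. It therefore leads to the problem $\mathrm{RCSP}^d(\Gamma)$, in which the variables are partitioned into blocks of size at most $d$ and a step changes one block.

Second, we classify this problem for every finite language $\Gamma$ on a finite domain $D$ (Theorem 5.4). Let $\Gamma^\circ$ be obtained by deleting dominated values.

- If $\Gamma^\circ$ has an idempotent partial Siggers polymorphism, then $\mathrm{RCSP}^d(\Gamma)$ is solvable in linear time for every fixed $d$. Connected solutions are joined by a sequence that changes each block a bounded number of times.
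- Otherwise $\mathrm{RCSP}^d(\Gamma)$ is PSPACE-complete for every $d\ge |D|^4$, and distances can be superpolynomial.

Thus the criterion is that of the CSP dichotomy, with partial operations in place of total ones. The tractable side contains all languages with an idempotent Taylor polymorphism and all languages invariant under the partial Maltsev operation, and it is larger than the union of these two classes.

Third, we identify the finite sets of height-one identities on idempotent partial polymorphisms that guarantee tractability of the ordinary RCSP. Unless P = PSPACE, they are exactly those that fail for 4-coloring, and each of them implies the partial Siggers identity (Corollary 5.5).

The hardness statement needs blocks. Some languages without a partial Siggers polymorphism, such as 3-coloring, are tractable for $d=1$. Our results show that their tractability cannot be explained by such identities.

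**Related work.** Recoloring is in P for three colors (Cereceda et al., 2011) and PSPACE-complete for four (Bonsma and Cereceda, 2009). Topological algorithms cover square-free graphs and related digraphs (Wrochna, 2020; Lévêque et al., 2025). Siggers (2022) treats graphs with a near-unanimity polymorphism, and Hatanaka et al. (2018) study restrictions on the domain size and the constraint graph. The link between dominated values and connectivity goes back to Brightwell and Winkler (2000); see Briceño et al. (2021) for relational structures. Partial operations specified by patterns of arguments appear in Lagerkvist and Wahlström (2021) and Carbonnel (2022).

Several of our arguments adapt known ones. Theorem 3.2 follows the free-structure method of Barto et al. (2018, 2021). Shrinking domains by unary polynomials is a technique of Maróti, used by Bulatov (2017). Section 5.1 follows the contractibility theorem of Larose and Zádori (2005) and the topological proof of the Hell–Nešetřil theorem by Meyer and Opršal (2025). The passage from a loop to (S) is due to Siggers (2010). The new ingredient is the treatment of partial operations through the corner conditions of Section 3.2.

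**Organization.** Section 2 gives definitions and deals with constants. Section 3 relates identities to reductions and proves hardness. Section 4 presents the algorithm. Section 5 derives the Siggers identity, the dichotomy and its consequences, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Definitions

Let $[m]=\{1,\dots,m\}$. A *constraint language* $\Gamma$ is a finite set of non-empty relations on a finite set $D$. A *$\Gamma$-formula* is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$, where variables may repeat. Put $C_a=\{a\}$ and $\Gamma_{\rm C}=\Gamma\cup\{C_a\mid a\in D\}$. We say that $\Gamma$ *contains the constants* if $\Gamma=\Gamma_{\rm C}$.

**Definition 2.1 (Block RCSP).** An instance of $\mathrm{RCSP}^d(\Gamma)$ consists of a $\Gamma$-formula, a partition of its variables into blocks of size at most $d$, and two solutions $s,t$. Two distinct solutions are *adjacent* if they agree outside one block. The question is whether $s$ and $t$ are connected in the resulting solution graph.

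We write $\mathrm{RCSP}(\Gamma)$ when $d=1$. All these problems are in PSPACE by Savitch's theorem. Running times refer to a random access machine, with $\Gamma$ and $d$ fixed.

Let $\mathbb K_4$ be the language on a four-element set consisting of the inequality relation and the constants.

**Theorem 2.2 (Bonsma and Cereceda, 2009).** *It is PSPACE-complete to decide whether two proper 4-colorings of a graph are connected by single-vertex recolorings. The distance between connected colorings can be superpolynomial in the size of the graph.*

### 2.2 Partial polymorphisms and identities

A partial operation $f$ is a *partial polymorphism* of $\Gamma$ if applying it coordinatewise to tuples of any $R\in\Gamma$ gives a tuple of $R$ whenever all coordinates are defined. If $f$ is total, it is a *polymorphism*. It is *idempotent* if $f(a,\dots,a)=a$ whenever this value is defined. The idempotent partial polymorphisms of $\Gamma$ are the partial polymorphisms of $\Gamma_{\rm C}$.

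A relation is *qfpp-definable* from $\Gamma$ if it is defined by a conjunction of $\Gamma$-constraints and equalities. Such a relation is invariant under all partial polymorphisms of $\Gamma$.

**Definition 2.3.** A *height-one identity* has the form $f(x_{i_1},\dots,x_{i_m})\approx g(x_{j_1},\dots,x_{j_n})$. Partial operations *satisfy* it if both sides are defined and equal under every assignment to the variables. A language satisfies a set of such identities if the symbols can be interpreted by partial polymorphisms satisfying all of them. A *partial Siggers operation* is a six-ary partial operation satisfying (S).

The identity $f(x_1,\dots,x_n)\approx f(x_1,\dots,x_n)$ says that $f$ is total.

**Example 2.4.** Call $(a,a,b)$ and $(a,b,b)$ *corner triples*. The partial Maltsev operation $M_p$ is defined exactly on the corner triples, by $M_p(a,a,b)=b$ and $M_p(a,b,b)=a$. The operation $q(x_1,\dots,x_6)=M_p(x_1,x_3,x_5)$ is a partial Siggers operation, since both sides of (S) equal $y$.

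### 2.3 Dominated values and constants

A value $a$ is *dominated* by $b\ne a$ if replacing one occurrence of $a$ by $b$ in any tuple of any $R\in\Gamma$ gives a tuple of $R$. In that case we may delete $a$ and restrict the relations to $D\setminus\{a\}$. Let $\Gamma^\circ$ be any language obtained by repeating this until no value is dominated. If $\Gamma$ contains the constants, then $\Gamma^\circ=\Gamma$.

**Proposition 2.5.** *For each $d$, the problems $\mathrm{RCSP}^d(\Gamma)$ and $\mathrm{RCSP}^d((\Gamma^\circ)_{\rm C})$ reduce to each other in linear time. The reduction from the second problem preserves distances. A sequence for the reduced instance of the first problem yields one for the original instance with $O(1)$ additional changes per block.*

*Proof.* Let $a$ be dominated by $b$. Changing a variable from $a$ to $b$ preserves solutions, because its occurrences in a constraint can be replaced one at a time. So the map $r$ that changes every $a$ to $b$ preserves solutions, and $\sigma$ is joined to $r(\sigma)$ by changing each block at most once. It sends adjacent solutions to adjacent or equal ones.

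Hence $s,t$ are connected if and only if $r(s),r(t)$ are connected over $D\setminus\{a\}$. Moreover, solutions avoiding $a$ have the same distance over both domains. Iteration gives reductions in both directions between $\Gamma$ and $\Gamma^\circ$.

It remains to simulate constants over $\Gamma^\circ$. For each value $a$, introduce variables $z_{a,1},z_{a,2}$, each in its own block and with value $a$ in both given solutions. For every tuple $(a_1,\dots,a_r)\in R\in\Gamma^\circ$ and all $j_1,\dots,j_r\in\{1,2\}$, impose $R(z_{a_1,j_1},\dots,z_{a_r,j_r})$.

Suppose that the first of these variables to change is $z_{a,j}$, and that it changes to $b$. The constraints in which it occurs exactly once show that $a$ is dominated by $b$, which is impossible. So the new variables never change. We can therefore replace each variable $x$ subject to $C_a(x)$ by $z_{a,1}$ and drop that constraint. ∎

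## 3 Identities and logical expression (reduction)

All languages in this section contain the constants.

### 3.1 Quantifier-free constructions

**Definition 3.1.** Let $\Gamma$ and $\Gamma'$ be languages on $D$ and $D'$. We say that $\Gamma$ *constructs* $\Gamma'$, in dimension $k$, if the following exist:

- a set $A\subseteq D^k$ and, for each $r$-ary $R\in\Gamma'$, a relation $R^*\subseteq A^r$, all qfpp-definable from $\Gamma$ as relations on $D$;
- maps $\iota:D'\to A$ and $h:A\to D'$ with $\iota(R)\subseteq R^*$ and $h(R^*)\subseteq R$ for all $R\in\Gamma'$.

Applying the last condition to the constants gives $h\circ\iota=\mathrm{id}$.

There is a canonical choice of everything except $h$. For a finite set $X$, let $\mathrm{Pol}_X$ be the set of polymorphisms $g:D^X\to D$ of $\Gamma$, each viewed as a tuple with $|D|^{|X|}$ entries. Let $\iota(b)$ be the projection onto $b\in X$. Given $R\subseteq X^r$, write its $m$ tuples as the rows of a matrix with columns $c_1,\dots,c_r:[m]\to X$. Let $R^*$ consist of those $(g_1,\dots,g_r)\in\mathrm{Pol}_X^r$ for which some $m$-ary partial polymorphism $f$ satisfies

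$$f(a\circ c_j)=g_j(a)\qquad\text{for all } j\in[r],\ a\in D^X.\tag{1}$$

Prescription (1) is consistent exactly when $g_j(a)=g_l(a')$ whenever $a\circ c_j=a'\circ c_l$. It gives a partial polymorphism exactly when certain tuples of entries belong to relations of $\Gamma$. Thus $R^*$ is qfpp-definable, and $\mathrm{Pol}_X$ is definable in the same way without equalities. Taking $f$ to be a projection shows that $\iota(R)\subseteq R^*$.

**Theorem 3.2.** *$\Gamma$ constructs $\Gamma'$ if and only if $\Gamma'$ satisfies every finite set of height-one identities that $\Gamma$ satisfies.*

*Proof.* Suppose that $\Gamma$ constructs $\Gamma'$. For a partial polymorphism $f$ of $\Gamma$, put
$$f'(b_1,\dots,b_n)=h\big(f(\iota b_1,\dots,\iota b_n)\big)$$
whenever the inner expression is defined in every coordinate. Since $A$ and the relations $R^*$ are invariant under $f$, this defines a partial polymorphism of $\Gamma'$. A height-one identity holds coordinatewise, so it passes to the operations $f'$.

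For the converse, use the canonical choice with $X=D'$. Introduce a symbol for each $g\in\mathrm{Pol}_X$, with the identity saying that it is total. For each $R\in\Gamma'$ and $(g_1,\dots,g_r)\in R^*$, introduce a symbol $f$ with the identities
$$f(x_{c_j(1)},\dots,x_{c_j(m)})\approx g_j((x_b)_{b\in X}),\qquad j\in[r].$$
The language $\Gamma$ satisfies this finite set. Let $g'$ and $f'$ denote interpretations in $\Gamma'$, and put $h(g)=g'((b)_{b\in X})$. Then $(h(g_1),\dots,h(g_r))$ is the result of applying $f'$ to the tuples of $R$, so it belongs to $R$. ∎

**Proposition 3.3.** *If $\Gamma$ constructs $\Gamma'$ in dimension $k$, then $\mathrm{RCSP}^d(\Gamma')$ reduces in polynomial time to $\mathrm{RCSP}^{dk}(\Gamma\cup\{=\})$, preserving distances. Equality is not needed if the defining formulas do not use it.*

*Proof.* Replace each variable by $k$ variables constrained to lie in $A$, keeping the block structure. Replace each $R$ by the definition of $R^*$, and replace $s,t$ by $\iota(s),\iota(t)$. Both $\iota$ and $h$ preserve solutions and send adjacent solutions to adjacent or equal ones, and $h\circ\iota=\mathrm{id}$. ∎

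**Remark 3.4.** Blocks are unavoidable in a classification by identities. Let $\Gamma^{[d]}$ be the language on $D^d$ consisting of the constants and the relations
$$\{(p_1,\dots,p_r)\mid (p_1[j_1],\dots,p_r[j_r])\in R\},\qquad R\in\Gamma,\ j_1,\dots,j_r\in[d].$$
Clearly $\Gamma$ constructs $\Gamma^{[d]}$. Conversely, $\Gamma^{[d]}$ constructs $\Gamma$ with $\iota$ the diagonal map and $h$ the first coordinate. So the two languages satisfy the same height-one identities, while the ordinary problem $\mathrm{RCSP}(\Gamma^{[d]})$ is a reformulation of $\mathrm{RCSP}^d(\Gamma)$.

### 3.2 Corner conditions and hardness

**Definition 3.5.** A *corner condition* is a finite set $\Sigma$ of height-one identities with two kinds of symbols, *total symbols* and *corner symbols*. A corner symbol is ternary, and in each of its occurrences the first two or the last two arguments coincide.

A *model* of $\Sigma$ on a set interprets the symbols by idempotent operations satisfying $\Sigma$. Total symbols are interpreted by total operations, and corner symbols by operations whose domain is the set of corner triples. A language *satisfies* $\Sigma$ if it has a model consisting of partial polymorphisms. The condition is *trivial* if it has a model on a two-element set consisting of restrictions of projections.

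A partial polymorphism whose domain is the set of corner triples will be called a *corner polymorphism*.

**Theorem 3.6.** *If $\Gamma$ satisfies no non-trivial corner condition, then it constructs $\mathbb K_4$ in dimension $|D|^4$ without using equality. Hence, for every $d\ge|D|^4$, the problem $\mathrm{RCSP}^d(\Gamma)$ is PSPACE-complete and has superpolynomial distances.*

*Proof.* Take a total symbol for each binary and each ternary polymorphism, and a corner symbol for each corner polymorphism. Take all identities in the variables $x,y$ that hold among them. This corner condition is trivial by assumption.

Fix a model by projections. For a binary polymorphism $g$, set $\xi(g)=0$ if $g$ is interpreted as the first projection, and $\xi(g)=1$ otherwise. Then:

1. For every ternary polymorphism $f$, exactly one of $f(y,x,x)$, $f(x,y,x)$, $f(x,x,y)$ has $\xi$-value 1.
2. For every corner polymorphism $f$, we have $\xi(f(x,x,y))\le\xi(f(x,y,y))$.

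Applying property 1 to a ternary projection shows that the operations $(x,y)\mapsto x$ and $(x,y)\mapsto y$ have values 0 and 1.

Let $|X|=4$. For $g\in\mathrm{Pol}_X$ and $Y\subseteq X$, let $g_Y$ be the binary polymorphism obtained by placing $y$ in the positions in $Y$ and $x$ elsewhere. By idempotence, $\xi(g_\emptyset)=0$ and $\xi(g_X)=1$. By property 1, in any partition of $X$ into three possibly empty parts, exactly one part $Y$ has $\xi(g_Y)=1$. Therefore $Y\mapsto\xi(g_Y)$ is additive on disjoint sets, and there is a unique $h(g)\in X$ such that
$$\xi(g_Y)=1\iff h(g)\in Y.$$
We have $h(\iota(b))=b$, and the canonical relation $C_b^*$ is $\{\iota(b)\}$. So $h$ respects the constants.

Let $R$ be the inequality relation on $X$, and let $(g_1,g_2)\in R^*$ with witness $f$ as in (1). The arguments of $f$ are indexed by the pairs $(i,j)$ with $i\ne j$. Suppose that $h(g_1)=h(g_2)=b$. Define $f'(u,v,w)$ by giving $f$ the argument

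- $u$ at the pairs with $j=b$,
- $w$ at the pairs with $i=b$,
- $v$ at all other pairs.

If $u=v$, the arguments depend only on $i$. If $v=w$, they depend only on $j$. Thus $f'$, restricted to corner triples, is a corner polymorphism, and
$$f'(x,x,y)=(g_1)_{\{b\}},\qquad f'(x,y,y)=(g_2)_{X\setminus\{b\}}.$$
These have $\xi$-values 1 and 0, contradicting property 2. Hence $h(R^*)\subseteq R$.

Finally, $a\circ c_1=a'\circ c_2$ means that $a(i)=a'(j)$ for all $i\ne j$. This forces $a=a'$ to be constant, and then $g_1(a)=g_2(a')$ follows from idempotence. As $c_1$ and $c_2$ are surjective, no other equalities arise. The last assertion follows from Proposition 3.3 and Theorem 2.2. ∎

## 4 Algorithm for RCSP under a non-trivial corner condition

Fix a non-trivial corner condition $\Sigma$. For each corner symbol $f$, we add binary total symbols $f^-$ and $f^+$ with the identities
$$f^-(x,y)\approx f(x,x,y),\qquad f^+(x,y)\approx f(x,y,y).$$
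This affects neither non-triviality nor which languages satisfy $\Sigma$.

The algorithm either splits the problem into boundedly many problems on smaller domains, or deletes dominated values and solves what remains directly.

### 4.1 Instances, retractions and folds

A *$\Sigma$-instance* $I$ has finitely many variables. Each variable $x$ has a finite domain $A_x$ carrying a model of $\Sigma$. Each constraint is a relation on a set of distinct variables, invariant under the coordinatewise action of every symbol wherever that action is defined. Solutions are adjacent if they differ in exactly one variable.

If $\Gamma$ satisfies $\Sigma$, an instance of $\mathrm{RCSP}^d(\Gamma)$ becomes a $\Sigma$-instance by regarding a block of size $k$ as one variable with domain $D^k$.

An *endomorphism* of $I$ is a family of maps $\varphi_x:A_x\to A_x$ that sends every constraint relation into itself. It sends adjacent solutions to adjacent or equal solutions. A bijective endomorphism has finite order, so its inverse is also an endomorphism. Two endomorphisms are *neighbors* if they coincide at all variables except possibly one.

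For an $n$-ary total symbol $f$, a position $i$ and solutions $\sigma_j$ ($j\ne i$), the map
$$u\longmapsto f(\sigma_1,\dots,\sigma_{i-1},u,\sigma_{i+1},\dots,\sigma_n)$$
is an endomorphism. We call it a *polynomial of $f$* with *parameters* $\sigma_j$. Replacing a parameter by an adjacent solution gives a neighboring endomorphism.

A *retraction* is an endomorphism $e$ with $e\circ e=e$. The *retract* $eI$ has the domains $e_x(A_x)$, the restricted constraints, and the operations $e_x\circ f$. It is again a $\Sigma$-instance, because the identities have height one. Two of its solutions are connected in $eI$ if and only if they are connected in $I$.

A *fold* is a retraction that sends one value of one variable to another value and fixes everything else. An instance is *stiff* if it has no fold. Folding repeatedly gives a retraction $e$ onto a stiff retract. This retraction is joined to the identity by a sequence of neighboring endomorphisms of $I$. In particular, every solution $\sigma$ is connected to $e(\sigma)$.

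**Lemma 4.1.** *In a stiff instance, the identity endomorphism has no neighbor other than itself.*

*Proof.* Suppose that $\varphi$ is the identity away from $x$ and that $\varphi_x(a)=b\ne a$. Then replacing $a$ by $b$ at $x$ preserves every constraint, so it is a fold. ∎

### 4.2 Bijective and non-bijective polynomials

The next lemma is the main step of the algorithm.

**Lemma 4.2.** *Let $\Omega_0$ be a component of the solution graph of a $\Sigma$-instance $I$. Suppose that every total symbol has a bijective polynomial with parameters in $\Omega_0$. Let $e$ be obtained by folding $I$ to a stiff retract $J$, and put $\Omega=e(\Omega_0)$. Then for all $\sigma,\tau\in\Omega$, changing the variables from their $\sigma$-values to their $\tau$-values one at a time, in any order, passes only through solutions.*

*Proof.* The set $\Omega$ is a component of the solution graph of $J$ and is contained in $\Omega_0$. We may assume that $|\Omega|\ge2$.

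Let $f$ be a total symbol, and let $\varphi$ be a bijective polynomial of $f$ in position $i$ with parameters in $\Omega_0$. We first show that $\pi=e\varphi|_J$ is bijective. Let $\mathrm{id}=e_0,e_1,\dots,e_k=e$ be a sequence of neighboring endomorphisms of $I$. The maps $e\varphi e_j\varphi^{-1}|_J$ form a sequence of neighboring endomorphisms of $J$ that starts with the identity. By Lemma 4.1, all of them are the identity. The last one is $\pi\circ(e\varphi^{-1}|_J)$, so $\pi$ is bijective.

Let $\psi$ be any polynomial of $f$ in position $i$ with parameters in $\Omega_0$. Since $\Omega_0$ is connected, $\psi$ is joined to $\varphi$ by a sequence of neighbors. Applying Lemma 4.1 to the corresponding sequence from the identity to $\pi^{-1}e\psi|_J$ gives $e\psi|_J=\pi$. For $\sigma\in\Omega$, choosing all parameters equal to $\sigma$ gives $\pi(\sigma)=\sigma$. Consequently,
$$e\big(f(\sigma_1,\dots,\sigma_n)\big)=\sigma_i\qquad\text{for all }\sigma_1,\dots,\sigma_n\in\Omega.$$
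Thus, in $J$, every total symbol acts on $\Omega$ as a projection.

Now consider a corner symbol $f$. If $(f^-,f^+)$ acts on $\Omega$ as the pair of projections (first, first), (first, second) or (second, second), then $f$ acts on the corner triples of $\Omega$ as the first, second or third projection, respectively. This cannot happen for all corner symbols, because $\Sigma$ is non-trivial. Hence for some corner symbol $f$, the operation $f^-$ acts as the second projection and $f^+$ as the first.

Let $\rho_0,\rho_1,\rho_2$ be a path in $\Omega$ that changes $x$ from $a$ to $a'$, and then changes $y\ne x$ from $b$ to $b'$. At every variable, the three values form a corner triple. So $e(f(\rho_0,\rho_1,\rho_2))$ is a solution of $J$.

Its value at $x$ is that of $e(f^+(\rho_0,\rho_1))=\rho_0$, namely $a$. Its value at $y$ is that of $e(f^-(\rho_1,\rho_2))=\rho_2$, namely $b'$. All other values are unchanged. Therefore the two changes can be performed in the opposite order.

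Any path from $\sigma$ to $\tau$ can now be sorted according to a prescribed order of the variables. Consecutive changes of the same variable can then be merged. ∎

The opposite case uses an elementary fact about finite monoids.

**Lemma 4.3.** *Let $\varphi_1,\dots,\varphi_n$ be non-bijective maps of a finite set to itself, generating a monoid $M$ of size $m$. Every composition of $m$ of these maps equals $u\circ e\circ v$ for some $u,e,v\in M$, where $e\circ e=e$ and $e$ is not bijective.*

*Proof.* Two of the $m+1$ prefixes of the composition are equal as maps. So the composition has the form $uzv$, where $uz=u$ and $z$ is a non-empty composition of generators. Let $e$ be a positive power of $z$ with $e\circ e=e$. Then $uzv=uev$, and $e$ is not bijective because $z$ is not. ∎

### 4.3 The algorithm

**Theorem 4.4.** *Let $\Gamma$ contain the constants and satisfy a non-trivial corner condition. For each fixed $d$, the problem $\mathrm{RCSP}^d(\Gamma)$ is solvable in linear time. On a yes instance, the algorithm finds a sequence in which every block changes $O(1)$ times.*

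*Proof.* We work with a $\Sigma$-instance $I$ and solutions $s,t$. Each variable has a *type* $\theta$ from a fixed finite set $\Theta$. The type determines the domain $A_\theta$, the operations on it, and the values of the variable in $s$ and $t$. Initially, we use one type for each pair of tuples in $D^k\times D^k$ with $k\le d$. We recurse on the weight $W=\sum_{\theta\in\Theta}|A_\theta|$, which is bounded in terms of $|D|$ and $d$.

For an $n$-ary total symbol $f$, consider the polynomials
$$\varphi_i(u)=f(\underbrace{t,\dots,t}_{i-1},u,\underbrace{s,\dots,s}_{n-i}),\qquad i\in[n].$$
Their action at a variable depends only on its type, so we also regard them as maps on the disjoint union of the sets $A_\theta$. They satisfy
$$\varphi_1(s)=s,\qquad\varphi_i(t)=\varphi_{i+1}(s)\quad(i<n),\qquad\varphi_n(t)=t.\tag{2}$$

*Case 1: for every total symbol, some $\varphi_i$ is bijective.* Fold $I$ to a stiff retract, obtaining $e$. Test whether changing $e(s)$ to $e(t)$ one variable at a time, in a fixed order, passes only through solutions.

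If the test succeeds, then $s$ and $t$ are connected. If they are connected, Lemma 4.2 applies to their component, so the test succeeds. In the resulting sequence, $x$ changes at most $2|A_x|-1$ times.

*Case 2: for some total symbol, no $\varphi_i$ is bijective.* Let $m$ be as in Lemma 4.3. Write each of the $n^m$ compositions $w$ of length $m$ as $u_we_wv_w$. Recursively decide whether
$$s_w=e_wv_w(s)\quad\text{and}\quad t_w=e_wv_w(t)$$
are connected in $e_wI$. Each subproblem has the same set of types and a smaller weight. Answer yes if and only if all answers are yes.

If $s$ and $t$ are connected, applying $e_wv_w$ to a path shows that every answer is yes. Conversely, suppose that every answer is yes. Applying $u_w$ to a path from $s_w$ to $t_w$ gives a path from $w(s)$ to $w(t)$.

These paths can be concatenated into one from $s$ to $t$. Indeed, suppose that the pairs $(w(s),w(t))$ for compositions of length $\ell$ form a chain from $s$ to $t$. Applying $\varphi_i$ gives a chain from $\varphi_i(s)$ to $\varphi_i(t)$, and by (2) these chains fit together. The claim follows by induction on $\ell$.

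The depth and the branching of the recursion are bounded by constants. Applying an endomorphism does not increase the number of changes of any variable. This proves the bound on the sequence.

All domains and constraint relations have bounded size, so each subproblem is built in linear time. For Case 1, maintain for every variable $x$ and every pair of its values the number of constraints that prevent the corresponding fold. A fold at $x$ requires updating only the constraints containing $x$, and each variable is folded a bounded number of times. Hence the total time is linear. ∎

## 5 Partial Siggers operations and the dichotomy

We now replace the family of all non-trivial corner conditions by the single identity (S).

### 5.1 Graphs invariant under a corner condition

For a relation $R\subseteq A\times B$, let $P(R)$ be the poset of pairs $(U,V)$ of non-empty sets with $U\times V\subseteq R$, ordered by inclusion. We identify a poset with the geometric realization of its order complex, and a tuple of $R$ with the corresponding pair of singletons.

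We use two standard facts (Björner, 1995). Products of finite posets realize products of spaces. Pointwise comparable order-preserving maps are homotopic, by a homotopy that is constant at each element where they agree.

**Lemma 5.1.** *Let $\Sigma$ be a non-trivial corner condition. Consider a $\Sigma$-instance with two variables and one non-empty constraint $R\subseteq A\times B$. If its solution graph is connected, then $P(R)$ is contractible.*

*Proof.* We use induction on $|A|+|B|$. The poset $P(R)$ is connected. Fix $s\in R$. For each total symbol $f$, let $\varphi_1,\dots,\varphi_n$ be its polynomials with all parameters equal to $s$. These maps fix $s$.

Suppose first that every total symbol has a bijective $\varphi_i$. Fold the instance to a stiff retract $e(R)$. By Lemma 4.2, $e(R)$ is a Cartesian product of two sets. So $P(e(R))$ has a greatest element and is contractible.

A fold $r$ induces a map homotopic to the identity, since both maps lie below $(U,V)\mapsto(U\cup rU,V\cup rV)$. Therefore the identity of $P(R)$ is homotopic to a map that factors through $P(e(R))$. Hence $P(R)$ is contractible.

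Otherwise, choose $f$ for which no $\varphi_i$ is bijective on $A\sqcup B$. It induces an order-preserving map $F:P(R)^n\to P(R)$,
$$F\big((U_1,V_1),\dots,(U_n,V_n)\big)=\big(f(U_1,\dots,U_n),f(V_1,\dots,V_n)\big).$$
By idempotence, the restriction of $F$ to the diagonal lies above the identity and fixes $s$. It therefore induces the identity on each homotopy group $\pi_k(P(R),s)$, $k\ge1$. The homotopy group of a product is the product of the homotopy groups, so every $\alpha\in\pi_k(P(R),s)$ satisfies
$$\alpha=(\varphi_1)_*(\alpha)\cdots(\varphi_n)_*(\alpha).$$

Iterating, $\alpha$ is a product of elements $w_*(\alpha)$, where $w$ ranges over the compositions of length $m$ in Lemma 4.3. Each $w$ factors through a proper retract $e(R)$ containing $s$. This retract is a $\Sigma$-instance with a connected solution graph, so $P(e(R))$ is contractible by induction. Thus every $w_*(\alpha)$ is trivial, and so is $\alpha$. Whitehead's theorem completes the proof. ∎

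**Lemma 5.2.** *Let $E$ be a symmetric binary relation on a finite set, invariant under a model of a non-trivial corner condition. If the graph $E$ has a closed walk of odd length, then it has a loop.*

*Proof.* Let $A$ be the vertex set of a component containing such a walk. Any vertices $a_1,\dots,a_n\in A$ can be reached from a fixed $a\in A$ by walks of a common length. Applying a total operation $f$ to these walks shows that $f(a_1,\dots,a_n)\in A$. The values of a corner operation $f$ are values of $f^-$ or $f^+$, so $A$ is also closed under corner operations.

Thus $R=E\cap A^2$ is the constraint of a $\Sigma$-instance with two variables. Its solution graph is connected, because the bipartite double cover of a connected non-bipartite graph is connected. By Lemma 5.1, $P(R)$ is contractible.

By the Lefschetz fixed point theorem, the automorphism $(U,V)\mapsto(V,U)$ fixes a point of the realization. It maps the chain supporting this point to itself and preserves the order, so it fixes every element of that chain. Hence $U\times U\subseteq R$ for some non-empty $U$, which gives a loop. ∎

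### 5.2 Characterization and dichotomy

**Theorem 5.3.** *For a finite language $\Gamma$ containing the constants, the following are equivalent.*

1. *$\Gamma$ has a partial Siggers polymorphism.*
2. *$\Gamma$ satisfies a finite set of height-one identities that $\mathbb K_4$ does not satisfy.*
3. *$\Gamma$ does not construct $\mathbb K_4$.*
4. *$\Gamma$ satisfies a non-trivial corner condition.*

*Proof.* Applying a partial Siggers operation to the six ordered edges of a triangle yields a loop. So $\mathbb K_4$ does not satisfy (S), and statement 1 implies 2. Statements 2 and 3 are equivalent by Theorem 3.2, and 3 implies 4 by Theorem 3.6.

Assume statement 4. Let $X=\{x,y,z\}$, and let $R$ be the inequality relation on $X$, listed as
$$(x,y),\ (y,x),\ (x,z),\ (z,x),\ (y,z),\ (z,y).$$
Its columns are the two argument patterns in (S). The canonical relation $R^*$ on $\mathrm{Pol}_X$ is symmetric, as one sees by permuting the arguments of the witness in (1). It contains a triangle on the three projections.

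Both $\mathrm{Pol}_X$ and $R^*$ are qfpp-definable. Hence the coordinatewise operations give a model of the corner condition on $\mathrm{Pol}_X$ that preserves $R^*$. By Lemma 5.2, $(g,g)\in R^*$ for some $g$. The witness for this pair in (1) is a partial Siggers polymorphism. ∎

**Theorem 5.4 (Dichotomy).** *Let $\Gamma$ be a finite constraint language on a finite domain $D$.*

1. *If $\Gamma^\circ$ has an idempotent partial Siggers polymorphism, then $\mathrm{RCSP}^d(\Gamma)$ is solvable in linear time for every fixed $d$. Connected solutions are joined by a sequence in which every block changes $O(1)$ times.*
2. *Otherwise, for every $d\ge|D|^4$, the problem $\mathrm{RCSP}^d(\Gamma)$ is PSPACE-complete, and the distance between connected solutions can be superpolynomial.*

*Proof.* By Proposition 2.5, it suffices to consider $(\Gamma^\circ)_{\rm C}$. Apply Theorem 5.3, followed by Theorem 4.4 in the first case and Theorem 3.6 in the second. ∎

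The criterion is decidable. When the relations are given as lists of tuples, testing it is in NP: compute $\Gamma^\circ$, guess the at most $2|D|^3$ values of $q$, and check all choices of six tuples from each relation.

### 5.3 Consequences and examples

We begin with the ordinary RCSP.

**Corollary 5.5.** *Let $\Sigma$ be a finite set of height-one identities.*

1. *If $\mathbb K_4$ does not satisfy $\Sigma$, then every finite language $\Gamma$ for which $\Gamma_{\rm C}$ satisfies $\Sigma$ has an idempotent partial Siggers polymorphism, and $\mathrm{RCSP}(\Gamma_{\rm C})$ is solvable in linear time.*
2. *Otherwise, some language with constants satisfies $\Sigma$ and has a PSPACE-complete RCSP.*

*Proof.* The first part follows from Theorems 5.3 and 4.4. For the second, take $\mathbb K_4$. ∎

Taylor identities form a non-trivial corner condition without corner symbols. So every language with an idempotent Taylor polymorphism lies on the tractable side, and by Example 2.4 so does every language invariant under $M_p$. On two elements, these are all the tractable cases with constants.

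**Corollary 5.6.** *Let $\Gamma$ be a finite Boolean language containing the constants. If it is Horn, dual Horn, bijunctive, affine, or invariant under $M_p$, then $\mathrm{RCSP}^d(\Gamma)$ is solvable in linear time for every fixed $d$. Otherwise it is PSPACE-complete for every $d\ge16$.*

*Proof.* In each of the first four cases there is a symmetric polymorphism of arity two or three, and its symmetry is a non-trivial corner condition. The fifth case is Example 2.4.

Outside the first four cases, all polymorphisms are projections, by Post's classification. A corner polymorphism is then either the restriction of a projection or $M_p$. If $M_p$ is excluded, every corner condition satisfied by $\Gamma$ is trivial. ∎

For example, the language consisting of NAND, the 1-in-3 relation and the constants is safely OR-free, so its ordinary RCSP is in P. It is nevertheless on the hard side of Corollary 5.6: the 1-in-3 relation excludes the first four cases, and NAND is not invariant under $M_p$. Thus the use of an order in Kimura's tractability theorem cannot be replaced by height-one identities, unless P = PSPACE.

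On three elements there are further tractable languages.

**Example 5.7.** Let $D=\{0,1,\bot\}$. Let $R_1$ consist of the 1-in-3 triples and all triples containing $\bot$, and let
$$R_2=\{(a,b)\mid a=\bot\text{ or }b\ne\bot\}.$$
Define $q(x_1,\dots,x_6)$ to be $\bot$ if some argument is $\bot$, and $M_p(x_1,x_3,x_5)$ otherwise. This is an idempotent partial Siggers operation. It preserves $R_2$, and it preserves $R_1$ because $M_p$ preserves the 1-in-3 relation. Hence $\{R_1,R_2\}_{\rm C}$ is tractable for every block size.

The constraint $R_2(0,x)$ restricts $x$ to $\{0,1\}$. So the language defines the 1-in-3 relation, and it has no Taylor polymorphism. It is not invariant under $M_p$ either, since $M_p$ sends $(\bot,\bot),(\bot,0),(0,0)\in R_2$ to $(0,\bot)\notin R_2$.

Finally, we obtain an analogue of the hardness part of the Hell–Nešetřil theorem.

**Corollary 5.8.** *Let $H$ be a finite loopless non-bipartite graph. Then $\mathrm{RCSP}^d(\{E(H)\})$ is PSPACE-complete for every $d\ge|V(H)|^4$.*

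*Proof.* Deleting dominated values leaves a retract of $H$, which is still loopless and non-bipartite. By Lemma 5.2 and Theorem 5.3, it has no idempotent partial Siggers polymorphism. Apply Theorem 5.4. ∎

## 6 Conclusion

Height-one identities of partial polymorphisms correspond to quantifier-free constructions, and they classify block reconfiguration on all finite domains once the block size is large enough. The dividing line is the Siggers identity. For single-variable changes, it marks the limit of what these identities can prove tractable.

The bound $|D|^4$ comes from the canonical construction, and the least block size that makes a given language hard remains to be determined. We also do not know whether the six-ary identity can be replaced by the partial version of the four-ary identity $q(a,r,e,a)\approx q(r,a,r,e)$. That identity fails for $\mathbb K_4$, so it is sufficient for tractability by Corollary 5.5.
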